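# Sharp Scaling Laws for Associative Memories with Shared Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Many facts share the same answer, and some answers are far more common than others. This paper determines how that structure affects a linear associative memory with random embeddings. For every target map and every weighting of outer products, we reduce the error to an explicit Gaussian probability, closing the gap between the two bounds of Cabannes, Dohmatob and Bietti. For Zipf inputs with labels drawn from an arbitrary law, we then find the optimal scaling in dimension, vocabulary size and sample size, with no logarithmic slack. The lower bound covers every weight matrix, however it was trained, and weighted outer products attain it. With infinite data, we also obtain the exact leading constant in two broad regimes.

## 1 Introduction

The error of a language model falls predictably as its size and its training set grow. Associative memories offer a setting where such laws can be proved. Cabannes, Dohmatob and Bietti (2024) store a map between tokens in a $d\times d$ matrix, as a weighted sum of outer products of random embeddings. For $\alpha$-Zipf inputs and $T$ samples, they obtain the error $d^{1-\alpha}+T^{-1+1/\alpha}$ up to logarithms.

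Their main theorem leaves three points unsettled. Its two bounds differ by logarithms. Its upper bound contains an interference term that the authors expected, but did not prove, to belong in the lower bound. Finally, it does not cover matrices fitted to the embeddings. Later work found sharp capacities of order $d^2/\log d$ for one-to-one maps, which leaves open what happens when outputs are shared and unevenly used.

We make two contributions.

- We characterize the error of every outer-product scheme for every target map (Theorem 1). A single recall threshold replaces the two earlier ones.
- For every label law $\pi_1\ge\dots\ge\pi_M$, we show that the best error over all matrices has order
$$
d^{1-\alpha}\sum_{y}\pi_y^\alpha\log^{\alpha-1}(y+1)+\Big(\frac{\log M}{d^2}\Big)^{\alpha-1},
$$
and we give explicit weights that reach it (Theorem 2). We also find leading constants (Theorem 3) and treat finite data (Proposition 3).

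**Related work.** Outer-product memories go back at least to Kohonen (1972), and unequal storage weights appear in Mézard et al. (1986). For one-to-one maps on $n$ tokens, Nichani et al. (2025) proved that $d^2\gtrsim n\,\mathrm{polylog}\,n$ suffices, and noted that capacity can drop to $d$ without injectivity. Barnfield et al. (2026) proved the threshold $d^2=2n\log n$, also predicted by Giorlandino et al. (2026). Kim et al. (2026) compare optimizers on one-to-one maps with power-law frequencies.

The closest result is that of Lee et al. (2026), who determine how many pairs the best matrix recalls above the threshold. They treat one-to-one maps with $n\log n\asymp d^2$. Their guarantee for nonuniform queries has additive error $o(1)$, so it gives no rate under a Zipf law with $\alpha>1$. Our Lemma 2 extends their full-rank counting bound to repeated labels and general vocabulary sizes, using the same comparison of score sums. Gaussian descriptions of the scores, for equal weights and one-to-one maps, appear in Barnfield et al. (2026) and Lee et al. (2026). The term in $T$ is due to Hutter (2021).

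## 2 Model for Associative Memory

**The data.** Inputs $x\in[N]$, with $N\le\infty$, have law $p$. Outputs are given by a map $f_*:[N]\to[M]$, with $M\ge2$. Theorem 1 assumes nothing more. For scaling laws we take
$$
N=\infty,\qquad p(x)=C_\alpha x^{-\alpha}\quad(\alpha>1),\qquad f_*(1),f_*(2),\dots\ \text{i.i.d. with law }\pi, \tag{1}
$$
where $\pi_1\ge\dots\ge\pi_M\ge0$ is arbitrary. Labels are drawn once, so they are noiseless.

**The model, and the loss.** The embeddings $e_x\sim\mathcal N(0,I_d)$ and the unembeddings $u_y$, uniform on the unit sphere, are independent of each other and of $f_*$. We set
$$
f_W(x)=\operatorname*{argmax}_{y\in[M]}u_y^\top We_x,\qquad \mathcal E(f_W)=\sum_xp(x)\mathbf 1\{f_W(x)\ne f_*(x)\},
$$
and count ties as errors. A *scheme* is a square-summable sequence $q$, which may depend on the labels but not on the embeddings. It defines
$$
W_q=\sum_xq(x)u_{f_*(x)}e_x^\top,\qquad f_q=f_{W_q},\qquad \mathrm{err}_q(x)=\mathbb P_{e,u}\big(f_q(x)\ne f_*(x)\big).
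$$

**What do we want to compute?** Besides $\mathrm{err}_q(x)$, we study two optimal errors under (1):
$$
\mathcal E_{\rm all}=\mathbb E\inf_W\mathcal E(f_W)\ \le\ \mathcal E_{\rm out}=\inf_q\mathbb E\,\mathcal E(f_q).
$$
In the first, $W$ is chosen after seeing all labels and embeddings. The constants $c,C>0$ are absolute in Section 3.1 and may depend on $\alpha$ elsewhere, as may those hidden in $\asymp$.

## 3 Scaling laws with random embeddings

### 3.1 Sharp error characterization

The score of an output $y$ has two sources of noise. One is the inputs stored under $y$. The other is the overlap of $u_y$ with the remaining unembeddings. For $q\ne0$ and independent standard Gaussians $G_y$, define
$$
Q_y=\sum_{x:f_*(x)=y}q(x)^2,\qquad \sigma_y^2=Q_y+\frac{\|q\|_2^2}{d},\qquad \sigma=\max_y\sigma_y,
$$
$$
\Gamma=\mathbb E\max_y\sigma_yG_y,\qquad \Psi_y(s)=\mathbb P\Big(\max_{z\ne y}\sigma_zG_z-\sigma_yG_y\ge s\Big),\qquad s_x=\sqrt d\,q(x).
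$$

**Theorem 1 (Error of an arbitrary scheme).** *Let $t\ge1$ satisfy $t+\log M\le d$. For every $f_*$, every $q\ne0$ and every $x$,*
$$
\Psi_{f_*(x)}(s_x+\Delta_x)-Ce^{-t}\ \le\ \mathrm{err}_q(x)\ \le\ \Psi_{f_*(x)}(s_x-\Delta_x)+Ce^{-t},
$$
*where*
$$
\Delta_x=C\sqrt{\frac{t+\log M}{d}}\,\big(|s_x|+\Gamma+\sigma\sqrt t\big).
$$

Averaging over $x\sim p$ bounds $\mathbb E_{e,u}\mathcal E(f_q)$ on both sides. The threshold for recall is $\Gamma$, in the following sense.

**Corollary 1 (A single threshold).** *Let $\varepsilon\in(0,1)$ and $d\ge C\varepsilon^{-2}\log M$. If $|s_x-\Gamma|\ge\varepsilon\Gamma$, then*
$$
\big|\mathrm{err}_q(x)-\mathbf 1\{s_x<\Gamma\}\big|\le C\exp\Big(-c\min\Big\{\frac{(s_x-\Gamma)^2}{\sigma^2},\ \varepsilon^2d\Big\}\Big).
$$
*Moreover, $\mathrm{err}_q(x)\ge c$ whenever $s_x\le\Gamma/2$.*

To compare with Theorem 1 of Cabannes et al. (2024), put $Q_\infty=\max_yQ_y$ and $L=\log M+\gamma\log d$. That theorem guarantees recall with probability $1-2d^{-\gamma}$ when $s_x^2\gtrsim LQ_\infty+L^2\|q\|_2^2/d$. It proves failure only when $s_x^2\lesssim Q_\infty$. Our threshold satisfies
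$$
c\big(Q_\infty+\|q\|_2^2\log(M)/d\big)\le\Gamma^2\le2\sigma^2\log M. \tag{2}
$$
For nonnegative weights, Corollary 1 therefore recovers both statements up to absolute constants. It also removes a logarithm from the first, and supplies the term in $\|q\|_2^2/d$ that was missing from the second.

### 3.2 Memory schemes

The best scheme of Cabannes et al. (2024) gives equal weight to the $P$ most frequent inputs. It necessarily loses a logarithmic factor.

**Proposition 1 (Flat weights).** *Fix $M$ and let $p$ be as in (1). For large $d$, every $f_*$ and every $P\ge1$, the scheme $q(x)=\mathbf 1\{x\le P\}$ satisfies $\mathbb E_{e,u}\mathcal E(f_q)\ge c_{\alpha,M}(d/\log d)^{1-\alpha}$.*

We make two changes: each output gets its own budget, and frequent inputs get slightly larger weights. Let $j(x)=\#\{x'\le x:f_*(x')=f_*(x)\}$ be the rank of $x$ within its class. For parameters $a_1,a_2,\eta,K$, set
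$$
n_y=\frac{a_1d}{2\log(\min(y,d^2)+K)},\qquad n=\frac{a_2d^2}{2\log(M+K)},\qquad v(x)=\max\Big\{\frac{j(x)}{n_{f_*(x)}},\frac xn\Big\},
$$
$$
q(x)=\Big(1+\eta\sqrt{\log(1/v(x))}\Big)\ \text{ if }v(x)\le1,\qquad q(x)=0\ \text{ otherwise}. \tag{3}
$$

**Proposition 2 (Tapered weights).** *Let $a_1,a_2>0$ with $a_1+a_2<1$, and let $\beta\ge1$. There are $\eta,K$, depending only on these numbers, such that for $d\ge K\log M$ and every $f_*$ the scheme (3) satisfies*
$$
\mathrm{err}_q(x)\le\min\{1,v(x)^\beta\}+Ce^{-d/K}. \tag{4}
$$
*The bound at $x$ still holds if any weights $q(x')$ with $x'\ne x$ are set to zero.*

The two budgets lead to two error terms,
$$
A=\sum_{y=1}^M\pi_y\Big(\frac{2\pi_y\log(y+1)}d\Big)^{\alpha-1},\qquad B=\Big(\frac{2\log M}{d^2}\Big)^{\alpha-1}.
$$

**Theorem 2 (Optimal performance over all matrices).** *Under (1), for every $M\ge2$, every $\pi$ and every $d\ge C\log M$,*
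$$
c\,(A+B)\le\mathcal E_{\rm all}\le\mathcal E_{\rm out}\le C\,(A+B).
$$
*The constants depend only on $\alpha$, and (3) attains the upper bound.*

**Theorem 3 (Exact constants).** *Let $\kappa_\alpha=C_\alpha/(\alpha-1)$. Consider a sequence of models (1) with $\log M=o(d)$.*

1. *If $B=o(A)$ and $\pi_1^\alpha d^{1-\alpha}=o(A)$, then $\mathcal E_{\rm all}\sim\mathcal E_{\rm out}\sim\kappa_\alpha A$.*
2. *If $A=o(B)$, then $\mathcal E_{\rm all}\sim\mathcal E_{\rm out}\sim\kappa_\alpha B$.*

The second condition in part 1 says that the largest class makes a negligible contribution to $A$. Apart from its logarithmic weights, $A$ has order $(d\,e^{H_\alpha(\pi)})^{1-\alpha}$, where $H_\alpha$ is the Rényi entropy of order $\alpha$. The Zipf exponent of the inputs thus decides which entropy of the outputs matters.

For uniform labels, with $M\to\infty$, $\log M=o(d)$ and $M/d$ tending to $0$ or $\infty$, Theorem 3 reads
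$$
\mathcal E_{\rm all}\sim\mathcal E_{\rm out}\sim\kappa_\alpha\Big(\frac{d\min(d,M)}{2\log M}\Big)^{1-\alpha}.
$$

*Table 1: Order of $A$ when $\pi_y\propto y^{-\nu}$, with constants depending on $\alpha$ and $\nu$.*

| Label exponent | Order of $A$ |
|---|---|
| $\nu>1$ | $d^{1-\alpha}$ |
| $\nu=1$ | $d^{1-\alpha}(\log M)^{-\alpha}$ |
| $1/\alpha<\nu<1$ | $d^{1-\alpha}M^{-\alpha(1-\nu)}$ |
| $0\le\nu<1/\alpha$ | $(dM/\log M)^{1-\alpha}$ |

**Proposition 3 (Finite data and finite memory).** *Assume (1), $\pi_1\le1/2$ and $d\ge C\log M$. Let $\hat W$ range over all functions of the embeddings and of $T\ge1$ independent samples $(x,f_*(x))$, $x\sim p$. Then*
$$
\inf_{\hat W}\mathbb E\,\mathcal E(f_{\hat W})\asymp A+B+T^{-1+1/\alpha}.
$$
*The rate is attained by an outer-product scheme that does not use $p$, $\pi$ or $\alpha$.*

## 4 Limits of optimization-based memorization

Cabannes et al. (2024, Appendix B.2) left open whether their lower bound applies to trained matrices. By Theorem 2, training $W$ improves on (3) by at most a constant factor. In the regimes of Theorem 3, it does not improve on the best scheme at leading order. Two counting bounds are responsible, and both allow the matrix to choose which inputs to give up.

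**Lemma 1 (Capacity of a group of outputs).** *Fix $R\ge1$. For $2\le k\le d$, put $m_0=d/(2\log k)$ and $m=\lceil Rm_0\rceil$. Let $(e_{y,j})_{y\le k,\,j\le m}$ be independent $\mathcal N(0,I_d)$ vectors. As $k\to\infty$, uniformly in $d\ge k$,*
$$
\mathbb E\max_{w_1,\dots,w_k\in\mathbb R^d}\#\big\{(y,j):\langle w_y-w_z,e_{y,j}\rangle>0\ \text{ for all }z\ne y\big\}\le(1+o(1))\,km_0.
$$

The value $m_0$ agrees with the sparse perceptron capacity computed by Gardner (1988). The difficulty here is that the $w_y$ may be clustered at many different scales. We compare each of them with a small random sample of the others, an idea familiar from Clarkson and Shor (1989). This avoids any assumption on norms or margins.

**Lemma 2 (Capacity of the whole matrix).** *Fix $R\ge1$, let $M/d\to\infty$ and $\log M=o(d)$, and put $n_0=d^2/(2\log M)$. Consider $n\le Rn_0$ inputs with deterministic labels, the largest class having size $o\big((n_0/d)\log(M/d)\big)$. Then*
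$$
\mathbb E\max_W\#\{x\le n:f_W(x)=f_*(x)\}\le(1+o(1))\,n_0.
$$

## 5 Conclusion

Two constraints govern the optimal error: the $k$-th most common output has room for about $d/(2\log k)$ inputs, and the whole matrix for about $d^2/(2\log M)$. They give the order of the error for every label law, and tapered outer products attain it.

We have not determined the leading constant when $A\asymp B$, when a bounded number of classes accounts for a fixed fraction of the error, or when data are finite. The lower bounds of Theorems 2 and 3 also rely on labels being independent of input frequencies, whereas Theorem 1 and Proposition 2 hold for every target map.

## A Proofs

### A.1 Standard tools

We write $\|\cdot\|$ for the Euclidean and operator norms, $\gamma$ for the standard Gaussian measure, and $\bar\Phi$ for the Gaussian upper tail. "With high probability" means with probability tending to one. We use Gaussian concentration, Slepian's inequality, symmetrization and contraction as in Vershynin (2018), together with four facts.

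**(F1) Chevet–Gordon.** If $G$ is a standard Gaussian matrix with $d$ columns, then $\mathbb E\|DG\|\le\|D\|_F+\sqrt d\,\|D\|$.

**(F2) Halfspaces.** For $n$ i.i.d. points in $\mathbb R^d$, the largest deviation of a halfspace count from its mean has expectation at most $C\sqrt{nd}$. If $n/d\to\infty$, then with high probability every halfspace of probability at least $C(d/n)\log(n/d)$ contains a point (Haussler and Welzl, 1987).

**(F3) Sign patterns.** A family of $\ell\ge P$ polynomials of degree at most two in $P$ real variables has at most $(16e\ell/P)^P$ sign vectors (Warren, 1968; Goldberg and Jerrum, 1995).

**(F4) Quadratic forms.** Let $\xi_1,\dots,\xi_n$, with $n\ge d$, be i.i.d. standard Gaussian or uniform on the sphere of radius $\sqrt d$. Then
$$
\mathbb E\sup_{H\succeq0,\ \operatorname{tr}H=1,\ \|H\|\le\lambda}\ \frac1n\sum_i|\xi_i^\top H\xi_i-1|\le\sqrt{2\lambda}+C\sqrt{d/n}.
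$$
Indeed, $\xi_i^\top H\xi_i$ has mean one and variance at most $2\|H\|_F^2\le2\lambda$. Symmetrization and contraction bound the expected uniform deviation by $(C/n)\,\mathbb E\|\sum_i(\xi_i\xi_i^\top-I)\|$. The covariance estimate for subgaussian vectors bounds this by $C\sqrt{d/n}$.

### A.2 Gaussian scores – Proof of Theorem 1

For independent standard Gaussian vectors $g,g'\in\mathbb R^M$, we may write
$$
\sigma_yG_y=b_y+\|q\|g'_y/\sqrt d,\qquad b_y=\sqrt{Q_y}\,g_y. \tag{5}
$$
Jensen's inequality gives $\Gamma\ge\mathbb E\max_yb_y\ge c\sqrt{Q_\infty}$ and $\Gamma\ge c\|q\|\sqrt{\log(M)/d}$. With the usual upper bound on a Gaussian maximum, this proves (2).

Fix $x$. Put $y_0=f_*(x)$, $\delta=\sqrt{(t+\log M)/d}\le1$ and $\Lambda=\Gamma+\sigma\sqrt t$. We enlarge the probability space when needed. Each estimate below holds outside an event of probability $Ce^{-t}$, simultaneously for all $y$.

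**Input embeddings.** Given $e_x$, the variables $\langle e_{x'},e_x\rangle/\|e_x\|$, $x'\ne x$, are independent standard Gaussians. With $U=[u_1,\dots,u_M]$, it follows that
$$
\frac{W_qe_x}{\|e_x\|}=\lambda u_{y_0}+Ub,\qquad \lambda=q(x)\|e_x\|+\Big(\sqrt{Q_{y_0}-q(x)^2}-\sqrt{Q_{y_0}}\Big)g_{y_0},
$$
where $b$ is as in (5) and is independent of $U$. We have $|\lambda-s_x|\le C\sqrt t\,|q(x)|\le C\delta|s_x|$, and $|\langle u_y,u_{y_0}\rangle|\le C\delta$ for $y\ne y_0$. The score of $y$, divided by $\|e_x\|$, is therefore
$$
s_x\mathbf 1\{y=y_0\}+(U^\top Ub)_y+O(\delta|s_x|).
$$
Gaussian concentration gives the first two of the bounds
$$
\|b\|_\infty\le C\Lambda,\qquad \big|\|b\|-\|q\|\big|\le C\sigma\sqrt t,\qquad \delta\|b\|\le C\Lambda. \tag{6}
$$
The third follows from the second, from (2), and from $\|q\|/\sqrt d\le\sigma$.

**From spherical to Gaussian unembeddings.** Choose independent radii $r_y$ such that $\tilde u_y=r_yu_y\sim\mathcal N(0,I/d)$. Then $|r_y-1|\le C\delta$, and
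$$
(\tilde U^\top\tilde Ub-U^\top Ub)_y=(r_y^2-1)b_y+\sum_{z\ne y}(r_yr_z-1)b_z\langle u_y,u_z\rangle.
$$
Given the radii, $b$ and $u_y$, the last sum has independent centered terms. It is subgaussian with variance proxy $C\delta^2\|b\|^2/d$. The right side is thus at most $C\delta(\|b\|_\infty+\delta\|b\|)\le C\delta\Lambda$ in absolute value.

**Gaussian unembeddings.** Let $\hat b=b/\|b\|$ and $\zeta=\tilde U\hat b$. Given $b$, the vector $\zeta\sim\mathcal N(0,I/d)$ is independent of $\tilde U(I-\hat b\hat b^\top)$. Hence there is a standard Gaussian $g'$, independent of $(b,\zeta)$, such that
$$
\tilde U^\top\tilde Ub=\|\zeta\|^2b+\frac{\|b\|\|\zeta\|}{\sqrt d}\big(g'-\langle g',\hat b\rangle\hat b\big).
$$
Here $\|\zeta\|=1+O(\delta)$, and both $|\langle g',\hat b\rangle|$ and $\|g'\|_\infty$ are $O(\delta\sqrt d)$. By (6), each coordinate differs from (5) by at most $C\delta(\|b\|_\infty+\delta\|b\|+\sigma\sqrt t)\le C\delta\Lambda$.

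All normalized scores are now within $\Delta_x/2$ of $s_x\mathbf 1\{y=y_0\}+\sigma_yG_y$, which gives both inequalities. ∎

### A.3 Proof of Corollary 1 and Proposition 1

The variable $\max_{z\ne y}\sigma_zG_z-\sigma_yG_y$ is $2\sigma$-Lipschitz in $G$. Its mean lies in $[\Gamma-\sigma,\Gamma]$, because deleting $y$ lowers the maximum by at most $(\sigma_yG_y-\sigma_zG_z)_+$ for any fixed $z\ne y$. Also, some $z\ne y$ has $\sigma_y^2+\sigma_z^2\ge\sigma^2$, so
$$
\Psi_y(a\sigma)\ge\bar\Phi(a)\qquad(a\ge0). \tag{7}
$$

**Corollary 1.** Put $D=|s_x-\Gamma|$ and $t=c_1\min(D^2/\sigma^2,\varepsilon^2d)$. The claim is trivial if $t<1$. Otherwise, note that $|s_x|+\Gamma\le3D/\varepsilon$. If $c_1$ is small and $\varepsilon^2d/\log M$ is large, we get $\Delta_x\le D/4$ and $\sigma\le D/4$. Theorem 1 and Gaussian concentration then give the first claim.

Now let $s_x\le\Gamma/2$. If $\Gamma\ge C_1\sigma$ with $C_1$ large, the first claim with $\varepsilon=1/2$ gives $\mathrm{err}_q(x)\ge1/2$. Otherwise, fix $t$ so that the remainder $Ce^{-t}$ in Theorem 1 is at most $\bar\Phi(2C_1+1)/2$. For large $d/\log M$ we have $s_x+\Delta_x\le2\Gamma+\sigma\le(2C_1+1)\sigma$, and (7) concludes. ∎

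**Proposition 1.** Inputs $x>P$ have $s_x=0$, so the error is at least $cP^{1-\alpha}$. This settles the case $P\le K_1d/\log d$, where $K_1=6M/(\alpha-1)$.

For larger $P$, use $\sigma^2\ge P/M$ and take $t=\alpha\log d$. By (2), $\Delta_1\le\sqrt d+\sigma$ for large $d$. Theorem 1 and (7) give
$$
\mathrm{err}_q(1)\ge\bar\Phi\big(1+2\sqrt{M\log(d)/K_1}\big)-Cd^{-\alpha}\ge d^{-(\alpha-1)/2}
$$
for large $d$. Since $p(1)=C_\alpha$, this is more than required. ∎

### A.4 Tapered weights – Proof of Proposition 2

Choose $\eta>0$ with $(1+\eta)^2\sqrt{a_1+a_2}\le1-2\eta$. The function $v\mapsto(1+\eta\sqrt{\log(1/v)})^2$ decreases on $(0,1]$ and has integral at most $(1+\eta)^2$. Therefore
$$
Q_y\le(1+\eta)^2n_y,\qquad \|q\|^2\le(1+\eta)^2n.
$$
At most $n\le d^2$ of the $Q_y$ are nonzero, and $n_y$ is nonincreasing. The $k$-th largest $\sigma_y^2$ is hence at most $\theta^2/(2\log(k+K))$, where $\theta=(1+\eta)\sqrt{(a_1+a_2)d}$. In particular, $\sigma^2\le d/(2\log K)$. For $s\ge0$, a union bound gives
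$$
\mathbb P\big(\max_y\sigma_yG_y>(1+\eta)\theta+s\big)\le e^{-s^2/2\sigma^2}\sum_{k\ge1}(k+1)^{-(1+\eta)^2}\le\frac{e^{-s^2/2\sigma^2}}{2\eta}.
$$
Integrating, we obtain $\Gamma\le(1+\eta)\theta+\sigma/\eta\le(1-\eta)\sqrt d$ for large $K$.

The bound (4) is trivial if $v(x)>1$. Otherwise $s_x-\Gamma\ge\eta\sqrt d\,(1+\sqrt{\log(1/v(x))})$, and Corollary 1 with $\varepsilon=\eta$ yields
$$
\mathrm{err}_q(x)\le C\exp\Big(-c\eta^2\log K\,\big(1+\log\tfrac1{v(x)}\big)\Big)+Ce^{-c\eta^2d}.
$$
This implies (4) for large $K$. Setting other weights to zero preserves every estimate used. ∎

### A.5 Upper bounds in Theorems 2 and 3

Fix $a_1,a_2$ and an integer $\beta\ge2\alpha$. The sum of a unimodal function is at most its integral plus its maximum. For $X>0$, this gives
$$
\sum_xp(x)\min\{1,(x/X)^\beta\}\le\kappa_\alpha X^{1-\alpha}\Big(1+\frac{\alpha-1}{\beta-\alpha+1}+\frac{\alpha-1}X\Big). \tag{8}
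$$
Given $f_*(x)=y$, we have $j(x)=1+\mathrm{Bin}(x-1,\pi_y)$. Expand its $\beta$-th power into products of indicators and sum over one index at a time. Each summation contributes a factor at most $\pi_yx+\beta$, so the $\beta$-th moment is at most $(\pi_yx+\beta)^\beta$. Since $w+\beta\le\max\{(1+1/\beta)w,\,2\beta^2\}$ for $w\ge0$,
$$
\mathbb E\big[\min\{1,(j(x)/n_y)^\beta\}\,\big|\,f_*(x)=y\big]\le\min\{1,(x/X_y)^\beta\}+(2\beta^2/n_y)^\beta,
$$
where $X_y=n_y/((1+1/\beta)\pi_y)$.

Let $\bar{\mathcal E}$ be the average of the right side of (4) over $x\sim p$ and over the labels. Both $n_y$ and $n$ are at least a constant times $d/\log d$. Applying (8) to each $X_y$ and to $n$, we get
$$
\mathcal E_{\rm out}\le\bar{\mathcal E}\le\Big(1+\frac C\beta+o(1)\Big)\kappa_\alpha\Big(\sum_y\pi_y^\alpha n_y^{1-\alpha}+n^{1-\alpha}\Big)+o(d^{2-2\alpha}) \tag{9}
$$
as $d\to\infty$, uniformly in $\pi$ and in $M\le e^{d/K}$. The sum is $O(A)$, the term $n^{1-\alpha}$ is $O(B)$, and the remainder is $o(B)$. Taking $a_1=a_2=1/3$ proves the upper bound of Theorem 2.

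In part 1 of Theorem 3, any fixed number of terms of the sum contributes $o(A)$. As $\log(y+K)/\log(y+1)\to1$, the sum is at most $(1+o(1))a_1^{1-\alpha}A$. Take the limit superior in (9), then let $a_1\uparrow1$ and $\beta\to\infty$.

In part 2, $M\to\infty$, because bounded $M$ would force $A\gtrsim d^{1-\alpha}$. Thus $n^{1-\alpha}\sim a_2^{1-\alpha}B$, and we let $a_2\uparrow1$ and $\beta\to\infty$. ∎

### A.6 Groups of outputs – Proof of Lemma 1

Fix $\varepsilon\in(0,1/2)$. Put $r=\lceil k^{1-\varepsilon}\rceil$ and $\tau=\sqrt{2(1-2\varepsilon)\log k}$. For large $k$ we have $r<k\le d$.

**A small set of rivals.** Let $w_1,\dots,w_k$ be arbitrary. For $Z\subset[k]$ of size $r$, define
$$
\mathcal C_y=\{e:\langle w_y-w_z,e\rangle>0\ \text{ for all }z\in Z\}.
$$
Fix $e$ and order the $k$ scores decreasingly, breaking ties arbitrarily. Every $y$ with $e\in\mathcal C_y$ precedes all of $Z$. For a uniformly random $Z$, the expected number of indices preceding all of $Z$ is $(k-r)/(r+1)$. Integrating over $e$, we can therefore choose $Z$ with $\sum_y\gamma(\mathcal C_y)\le k/r$. If $y\notin Z$, every correctly classified $e_{y,j}$ lies in $\mathcal C_y$. The classes in $Z$ hold only $rm=o(km_0)$ points.

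**Splitting each cone.** Let $V=\operatorname{span}(w_z:z\in Z)$. Write $w_y=v_y+\rho_y\nu_y$, with $v_y\in V$, $\rho_y\ge0$ and $\nu_y$ a unit vector orthogonal to $V$. Set
$$
\mathcal D_y=\{e:\langle w_z-v_y,e\rangle<\rho_y\tau\ \text{ for all }z\in Z\},\qquad \mathcal H_y=\{e:\langle\nu_y,e\rangle\ge\tau\}.
$$
Then
$$
\mathcal D_y\cap\mathcal H_y\subset\mathcal C_y\subset\mathcal D_y\cup\mathcal H_y.
$$
The sets $\mathcal D_y$ and $\mathcal H_y$ depend on orthogonal projections of $e$, so they are independent under $\gamma$. The first inclusion gives
$$
\sum_y\gamma(\mathcal D_y)\le\frac{k}{r\bar\Phi(\tau)}\le Ck^{1-\varepsilon}\sqrt{\log k}=o(k). \tag{10}
$$
By the second inclusion, it remains to count points in $\mathcal D_y$ and in $\mathcal H_y$, uniformly in $w$.

**Points in $\mathcal D_y$.** The family $(\mathcal D_y)_y$ is described by $r$ vectors in $\mathbb R^d$, by $r$ coefficients expressing each $v_y$ in terms of them, and by $k$ thresholds. This makes $P=rd+k(r+1)\in[rd,3rd]$ parameters. The memberships $e_{y,j}\in\mathcal D_y$ are determined by the signs of $kmr$ quadratic polynomials in these parameters, and $kmr\ge P$ for large $k$. By (F3), there are at most $\exp(Crd\log k)$ membership patterns. Symmetrization and the maximal inequality for finitely many Rademacher sums give
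$$
\mathbb E\sup_{(\mathcal D_y)}\sum_{y,j}\big(\mathbf 1\{e_{y,j}\in\mathcal D_y\}-\gamma(\mathcal D_y)\big)\le C\sqrt{km\cdot rd\log k}\le Ckm\sqrt{r/k}\,\log k.
$$
Together with (10), this shows that these points contribute $o(km_0)$.

**Points in $\mathcal H_y$.** Let $E_y$ have rows $e_{y,1},\dots,e_{y,m}$. Whatever $\nu_y$ is, at most $\|E_y\|^2/\tau^2$ rows lie in $\mathcal H_y$. Moreover,
$$
\mathbb E\|E_y\|^2\le(\sqrt d+\sqrt m)^2+1=(1+o(1))d.
$$
The total is at most $(1+o(1))km_0/(1-2\varepsilon)$. Let $\varepsilon\to0$. ∎

### A.7 The whole matrix – Proof of Lemma 2

We may assume $n\ge n_0$. Constants here may depend on $R$. Note that $n_0/d\to\infty$. Put
$$
\bar u_z=\sqrt d\,u_z,\quad h(v)=\max_z\langle\bar u_z,v\rangle,\quad \tau^2=2\log M,\quad \tau_0^2=2\log(M/d),\quad r=\lceil n_0/d\rceil,
$$
so that $n_0=d^2/\tau^2$. Normalize $\|W\|_F=1$ and write $W=W_0+W_1$, where $W_0$ consists of $r$ leading singular components. Then $\|W_1\|^2\le1/r$. The statements below hold with high probability, simultaneously for all such $W$ and all $I\subset[n]$ with $|I|\ge n_0$.

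**Step 1: a first bound on the largest score.** For $1\ll s\ll\sqrt d$, a coordinate of $\bar u_z$ exceeds $s$ with probability $\exp(-(1+o(1))s^2/2)$. By (F2),
$$
h(v)\ge(1-o(1))\tau_0\|v\|\qquad\text{for all }v. \tag{11}
$$
Also by (F2), for every unit $v$ at most $n_0/2$ inputs satisfy $|\langle v,e_x\rangle|\le1/(4R)$. Hence $\sum_{x\in I}|\langle v,e_x\rangle|\ge cn_0$. If $W$ has singular values $\lambda_i$ and right singular vectors $v_i$, Jensen's inequality gives $\|We_x\|\ge\sum_i\lambda_i^2|\langle v_i,e_x\rangle|$. Therefore
$$
\sum_{x\in I}h(We_x)\ge c\tau_0n_0. \tag{12}
$$

**Step 2: the correct scores.** Let $\omega$ be the operator norm of the matrix with columns $\bar u_{f_*(x)}$, $x\le n$. Let $D$ be the diagonal matrix of square roots of the class sizes, so that $\omega=\sqrt d\,\|UD\|$. Jensen's inequality over the radii of Section A.2, followed by (F1), gives
$$
\mathbb E\omega\le C(\sqrt n+\sqrt d\,\|D\|)=o(\tau_0\sqrt{n_0}).
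$$
Thus $\omega=o(\tau_0\sqrt{n_0})$ with high probability.

Condition on $U$ and let $S_I=\sum_{x\in I}\bar u_{f_*(x)}e_x^\top$. Write $\|S\|_{(r)}$ for the supremum of $\langle X,S\rangle$ over matrices $X$ of rank at most $r$ with $\|X\|_F\le1$. A second moment computation and (F1) give
$$
\mathbb E\|S_I\|_F\le d\sqrt{|I|},\qquad \mathbb E\|S_I\|_{(r)}\le\sqrt r\,\mathbb E\|S_I\|\le2\omega\sqrt{rd}.
$$
Both norms are $\omega$-Lipschitz functions of $(e_x)$. By a union bound over the $2^n$ sets $I$, none exceeds its mean by more than $2\omega\sqrt n$. Consequently,
$$
\langle W,S_I\rangle\le\|W_1\|_F\,d\sqrt{|I|}+o(\tau_0n_0).
$$
If $W$ recalls every input in $I$, the left side equals $\sum_{x\in I}h(We_x)$. Using (12), we then obtain
$$
(1-o(1))\sum_{x\in I}h(We_x)\le\|W_1\|_F\,d\sqrt{|I|},\qquad\text{and hence}\qquad\|W_1\|_F\ge c\tau_0/\tau. \tag{13}
$$
Call the pair $(W,W_1)$ *admissible* if it satisfies the last inequality. Admissible pairs obey
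$$
\|W_1\|^2/\|W_1\|_F^2\le C\tau^4/(\tau_0^2d). \tag{14}
$$

**Step 3: the sharp bound on the largest score.** Fix $\varepsilon\in(0,1/8)$. We claim that for every admissible pair,
$$
h(We_x)\ge(1-4\varepsilon)\tau\|W_1\|_F\quad\text{for all but }\varepsilon n_0\text{ inputs}. \tag{15}
$$

*Suppose $M\ge d^{1/\varepsilon}$.* Then $\tau_0\ge(1-\varepsilon)\tau$, and the right side of (14) tends to zero. Apply (F4) to $H=W_1^\top W_1/\|W_1\|_F^2$. All but $o(n_0)$ inputs satisfy $\|We_x\|\ge\|W_1e_x\|\ge(1-\varepsilon)\|W_1\|_F$. Now (11) gives (15).

*Suppose $M<d^{1/\varepsilon}$.* Then $\tau^2$ has order $\log d$. Put $H=W_1W_1^\top/\|W_1\|_F^2$, so that $\|H\|\le\tau^4/d$ for large $d$. By a union bound, (F2) and (F4), the unembeddings have the following properties with high probability:

- $|\langle u_z,u_{z'}\rangle|\le d^{-1/3}$ for all $z\ne z'$;
- every closed halfspace through the origin contains at least $M/3$ of them;
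- for every admissible pair, at most $M/6$ indices satisfy $\bar u_z^\top H\bar u_z<1-\varepsilon$.

Fix such a $U$, an admissible pair and an input $x$. Since $W_0W_1^\top=0$, the vectors $W_0e_x$ and $W_1e_x$ are independent. Condition on the first. For at least $M/6$ indices $z$, we have $\langle\bar u_z,W_0e_x\rangle\ge0$, and the centered Gaussian $\xi_z=\langle\bar u_z,W_1e_x\rangle/\|W_1\|_F$ has variance at least $1-\varepsilon$.

The covariance of $\xi_z$ and $\xi_{z'}$ is $\langle dHu_z,u_{z'}\rangle$, and $\|dHu_z\|\le\tau^4$. For a given $z$, suppose that $J$ of these covariances exceed $\tau^{-6}$. Summing them gives
$$
J\tau^{-6}\le\tau^4\sqrt{J+J^2d^{-1/3}},
$$
so $J\le2\tau^{20}$ for large $d$. A greedy selection therefore keeps $M'\ge M/(12\tau^{20})$ of our indices, with pairwise correlations at most $\rho=2\tau^{-6}$.

Apply Slepian's inequality to the standardized $\xi_z$ and to $\sqrt\rho\,g_0+\sqrt{1-\rho}\,g_z$, with independent standard Gaussians $g_0,g_z$. The probability that all the standardized $\xi_z$ are at most $(1-2\varepsilon)\tau$ is bounded, for large $d$, by
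$$
\mathbb P(\sqrt\rho\,g_0\le-\varepsilon\tau/2)+e^{-M'\bar\Phi((1-\varepsilon)\tau)}\le e^{-\varepsilon^2\tau^8/16}+e^{-M^\varepsilon}\le e^{-\tau^7}.
$$
So $h(We_x)<(1-3\varepsilon)\tau\|W_1\|_F$ has probability at most $e^{-\tau^7}$. The inputs are independent given $U$. The probability that this happens for more than $\varepsilon n_0$ of them is thus at most $2^ne^{-\varepsilon n_0\tau^7}$.

Take a $d^{-2}$-net of the admissible pairs in Frobenius norm, itself made of admissible pairs. Its size is at most $e^{Cd^2\log d}\le e^{Cn_0\tau^4}$, so a union bound covers the net. With high probability $\max_x\|e_x\|\le2\sqrt d$. Passing to the nearest pair in the net then changes $h(We_x)$ and $\tau\|W_1\|_F$ by $O(1/d)$, while $\tau\|W_1\|_F\ge c\tau_0\to\infty$. This proves (15).

**Step 4: conclusion.** By (11), $h\ge0$. If $W$ recalls $I$, then (13) and (15) give
$$
(1-o(1))(1-4\varepsilon)(1-\varepsilon)\,\tau|I|\le d\sqrt{|I|},
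$$
that is, $|I|\le(1+O(\varepsilon))n_0$. The number of recalled inputs never exceeds $Rn_0$, so the bound passes to expectations. Let $\varepsilon\to0$. ∎

### A.8 Lower bounds in Theorems 2 and 3

For $m_0\ge1$, put $\phi_{m_0}(v)=\max(v,m_0)^{-\alpha}$. For fixed $R\ge1$, as $m_0\to\infty$,
$$
\sum_{j\le Rm_0}\phi_{m_0}(j)=m_0^{1-\alpha}\Big(1+\frac{1-R^{1-\alpha}}{\alpha-1}+o(1)\Big). \tag{16}
$$

**The term $A$.** Consider the labels with $\pi_y>0$, and let $x_{y,1}<x_{y,2}<\cdots$ be the inputs with label $y$. Their embeddings form an i.i.d. Gaussian array, independent of the labels. The variable $\pi_yx_{y,j}$ has mean $j$ and variance at most $j$. We have
$$
\mathcal E(f_W)=C_\alpha\sum_y\pi_y^\alpha\mathcal L_y(W),\qquad \mathcal L_y(W)=\sum_j(\pi_yx_{y,j})^{-\alpha}\mathbf 1\{f_W(x_{y,j})\ne y\}.
$$
Set $F_k=\mathbb E\inf_W\sum_{y\le k}\mathcal L_y(W)$ and $\psi_k=(2\log(k+1)/d)^{\alpha-1}$.

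The recalled inputs of one class lie in an open halfspace through the origin. Take $m=\lceil Cd\rceil$ with $C$ large. By (F2), the fewest points that such a halfspace can miss, among the first $m$ of the class, has expectation at least $m/4$. This number is independent of $x_{y,m}$, and $\mathbb E(\pi_yx_{y,m})^{-\alpha}\ge m^{-\alpha}$ by Jensen's inequality. Hence
$$
F_k\ge ck\,d^{1-\alpha}. \tag{17}
$$

For $2\le k\le d$, take $m_0$ and $m$ as in Lemma 1. Let $N_W$ count the recalled inputs $x_{y,j}$ with $y\le k$ and $j\le m$. Then
$$
\sum_{y\le k}\mathcal L_y(W)\ge\sum_{y\le k,\ j\le m}\phi_{m_0}(\pi_yx_{y,j})-m_0^{-\alpha}N_W.
$$
The Lipschitz bound on $\phi_{m_0}$ gives $\mathbb E\phi_{m_0}(\pi_yx_{y,j})\ge\phi_{m_0}(j)-\alpha m_0^{-\alpha-1}\sqrt j$. Also $m_0\ge k/(2\log k)$ tends to infinity with $k$. Use (16) and Lemma 1, with $R$ large. For every $\varepsilon>0$, we find $k_0$ such that
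$$
F_k\ge\frac{1-\varepsilon}{\alpha-1}\,k\psi_k\qquad(k_0\le k\le d). \tag{18}
$$
The same proof applies to any set of $k$ labels. For $d<k\le d^2$, apply it to $\lfloor k/d\rfloor$ disjoint groups of $d$ labels. Together with (17), this gives $F_k\ge ck\psi_k$ for all $k\le d^2$.

Let $A_\ell$ be the part of $A$ with $y\le\ell$. Since $\pi_y\le1/y$ and $\log(y+1)/y$ decreases, we have $A-A_\ell\le(d/\ell)^{\alpha-1}B$. Put $\mu_y=\pi_y^\alpha$ for $y\le\min(\ell,M)$, and $\mu_y=0$ otherwise. Summation by parts gives
$$
\mathcal E_{\rm all}\ge C_\alpha\sum_k(\mu_k-\mu_{k+1})F_k,\qquad \sum_k(\mu_k-\mu_{k+1})\,k\psi_k\ge\sum_y\mu_y\psi_y=A_\ell.
$$
Taking first $\ell=d^2$ and then $\ell=d$, we conclude that
$$
\mathcal E_{\rm all}\ge c\,(A-d^{1-\alpha}B), \tag{19}
$$
$$
\mathcal E_{\rm all}\ge(1-\varepsilon)\kappa_\alpha(A-B)-C(\alpha,\varepsilon)\,\pi_1^\alpha d^{1-\alpha}. \tag{20}
$$
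The last term accounts for the indices $k<k_0$. Inequality (20) proves the lower bound in part 1 of Theorem 3.

**The term $B$.** Suppose $A=o(B)$ and $\log M=o(d)$. We have
$$
\frac AB=\sum_y\pi_y\Big(\frac{d\pi_y\log(y+1)}{\log M}\Big)^{\alpha-1}.
$$
By Markov's inequality, there is $\delta\to0$ such that $Y=\{y:d\pi_y\log(y+1)\le\delta\log M\}$ has mass $1-o(1)$. Since $\sum_{y\le M}1/\log(y+1)\le CM/\log M$, this mass is at most $C\delta M/d$. Thus $M/d\to\infty$.

If $M\ge d^2$, every $y\in Y$ satisfies $d\pi_y\le4\delta\log(M/d)$. If $M<d^2$, remove the labels $y\le\sqrt d$ from $Y$. Their mass is $O(\log d/\sqrt d)$, and the remaining labels satisfy $d\pi_y\le4\delta$. In both cases,
$$
\pi(Y)\to1,\qquad \max_{y\in Y}n_0\pi_y=o(J),\qquad\text{where } J=\frac{n_0}d\log\frac Md\ge\frac{cd}{\log d}.
$$
Fix $R\ge1$ and $\eta>0$, and let $j=\lceil\eta J\rceil$. The probability that a label in $Y$ occurs at least $j$ times among $x\le Rn_0$ is, for large $d$, at most
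$$
\sum_{y\in Y}(eRn_0\pi_y/j)^j\le eRn_0\,2^{1-j}\to0.
$$
Outside an event of vanishing probability, Lemma 2 therefore applies, given the labels, to the inputs $x\le Rn_0$ with $f_*(x)\in Y$. If $N_W$ counts those that are recalled, then
$$
\mathcal E(f_W)\ge C_\alpha\Big(\sum_{x\le Rn_0}\phi_{n_0}(x)\mathbf 1\{f_*(x)\in Y\}-n_0^{-\alpha}N_W\Big).
$$
By (16), Lemma 2 and $n_0^{1-\alpha}=B$, we get $\mathcal E_{\rm all}\ge(1-R^{1-\alpha}-o(1))\kappa_\alpha B$. Letting $R\to\infty$ completes the proof of Theorem 3.

**The uniform bound.** There is $\delta_0=\delta_0(\alpha)>0$ such that $\mathcal E_{\rm all}\ge\kappa_\alpha B/2$ whenever $A\le\delta_0B$ and $\log M\le\delta_0d$. Otherwise, a sequence of counterexamples would contradict part 2 of Theorem 3. If instead $A>\delta_0B$, then (19) gives $\mathcal E_{\rm all}\ge cA/2$ for large $d$. In either case $\mathcal E_{\rm all}\ge c'(A+B)$, which completes the proof of Theorem 2. ∎

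### A.9 Finite data – Proof of Proposition 3

Comparison with an integral shows that $\sum_xp(x)(1-p(x))^T$ and $\sum_xp(x)e^{-Tp(x)/8}$ both have order $T^{-1+1/\alpha}$, as in Hutter (2021).

**Lower bound.** Given the samples and the embeddings, the label of an unseen input still has law $\pi$. It is predicted incorrectly with probability at least $1-\pi_1\ge1/2$. Every estimator thus has expected error at least $cT^{-1+1/\alpha}$. Its expected error is also at least $\mathcal E_{\rm all}\ge c(A+B)$.

**Upper bound.** Let $\hat p$ be the empirical law of the inputs. If $q$ is supported on observed inputs, then $\sum_x\hat p(x)\,\mathrm{err}_q(x)$ depends only on $q$, the samples, $d$ and $M$. Let $\hat q$ minimize this quantity to within $1/T$. Splitting according to whether $\hat p(x)\ge p(x)/2$, as in Cabannes et al. (2024), and using Chernoff's bound, we obtain
$$
\mathbb E\,\mathcal E(f_{\hat q})\le\sum_xp(x)e^{-Tp(x)/8}+2\,\mathbb E\sum_x\hat p(x)\,\mathrm{err}_{\hat q}(x).
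$$
One competitor in the minimization is the scheme (3) restricted to observed inputs, which satisfies (4) at every observed $x$. The right side of (4) depends only on $f_*$, and $\mathbb E[\hat p(x)\mid f_*]=p(x)$. The last expectation is therefore at most $\bar{\mathcal E}+1/T$, and (9) gives $\bar{\mathcal E}\le C(A+B)$. ∎
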